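# THE ERROR VARIANCE AND THE EXACT LIMITS OF DISTRIBUTION-FREE ESTIMATION BY INSTRUMENTAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately an identified nonparametric instrumental variables (IV) regression can be estimated when only second moments are assumed. Error is measured in $L^2$, at a fixed distribution, as the sample size grows. Some estimator has asymptotic error at most $r(\sigma^2)$ in every model with structural error variance $\sigma^2>0$ if and only if $r(t)\ge\|\psi-1_{(0,t]}\|$ for all $t>0$ and some $\psi\in L^2(0,\infty)$. Thus a known variance permits universally consistent estimation, while a variance known to lie in $[a,b]$ leaves a worst-case error of exactly $\frac12\sqrt{b-a}$. The bounds are attained by applying Kirszbraun's extension theorem to a regularization path. They cannot be improved when the error is normal and independent of the instrument. Nor can they be improved when the design density is continuous and the structural function satisfies source conditions of all orders, with unknown radii.

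## 1 Introduction

When a regressor is endogenous, ordinary regression converges to the wrong function, and an instrument is meant to remove this asymptotic error. Suppose that we observe $n$ independent copies of $(Y,X,W)$, where

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid W)=0,\qquad E\varepsilon^2=\sigma^2. \tag{1}$$

For $W=X$, Stone (1977) showed that a single estimator is consistent whenever $EY^2<\infty$. In general, $m$ solves an ill-posed equation $Tm=h$, where $Tg=E(g(X)\mid W)$ and $h=E(Y\mid W)$ are both unknown.

The available consistency results use information beyond identification. Newey and Powell (2003) confine $m$ to a compact set. Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) assume a smooth density. Chen and Pouzo (2012) allow noncompact parameter spaces, with a penalty that dominates the sieve approximation error. Bennett et al. (2023) and Tan and Syrgkanis (2026) combine a source condition $m\in\mathcal R((T^*T)^\mu)$ with function classes of controlled complexity.

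Our starting point is Kim (2004), who seeks minimal conditions for consistency at every square-integrable $m$. His regularization parameter is tuned to the composite error $\|\hat h-\hat Tm\|$, whose rate he obtains from differentiability. His optimal bounds under source conditions are stated relative to that error. This leaves open what can be achieved when no rate for the composite error is available.

We give an exact answer in terms of $\sigma^2$. Let $\gamma_t=1_{(0,t]}\in L^2(0,\infty)$, with $\gamma_0=0$. This curve, Wiener's spiral (Kolmogorov, 1940), satisfies $\|\gamma_t-\gamma_s\|^2=|t-s|$. Over all identified models with finite second moments, a bound $r(\sigma^2)$ on the asymptotic error is attainable precisely when the closed balls with centers $\gamma_t$ and radii $r(t)$ have a common point. The estimator that attains it needs no densities and allows $X$ and $W$ to share components. It also shows that, on any class of such models, the function $m$ can be estimated consistently if and only if the number $\sigma^2$ can.

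The matching lower bound survives either of two natural strengthenings of (1). One is a source condition of arbitrary strength and unknown radius, together with a continuous design density. The other is independence of $\varepsilon$ and $W$, as in Roehrig (1988), even with normal errors. In either class, an estimator whose worst-case asymptotic error vanishes as $\sigma\to0$ has worst-case asymptotic error at least $\sigma$ at every $\sigma$. Regression that ignores the instrument already achieves that bound.

Earlier negative results are of a different kind. The minimax bounds of Chen and Reiss (2011) and Meunier, Li, Christensen and Gretton (2024), like those of Pötscher (2002), let the unfavorable distribution vary with $n$. Here it is fixed. Canay, Santos and Shaikh (2013) study tests of identification, and Deaner (2019) studies invalid instruments. Our models are identified and correctly specified. For a known operator and repeated measurements, Harrach, Jahn and Potthast (2020) obtain consistency without knowing the noise variance, so it matters that $T$ is unknown. We know of no earlier characterization of the attainable asymptotic errors in (1). Borrowed techniques are credited where they are used.

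Section 2 states the characterization. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the relevant $L^2$ norm, which for functions of $x$ is that of $L^2(P_X)$. $E_n$ and $\|\cdot\|_n$ denote the sample mean and the empirical $L^2$ norm. Weak convergence in $L^2$ is written $\rightharpoonup$. We put $e_k(x)=\sqrt2\cos(\pi kx)$ for $k\ge1$, and $\nu_t$ is the $N(0,t)$ density.

## 2 Identification and Attainable Error Bounds

Fix $d_1,d_2\ge1$. Let $\mathcal P$ consist of the laws $P$ on $\mathbb R\times\mathbb R^{d_1}\times\mathbb R^{d_2}$ such that $EY^2<\infty$, exactly one $m_P\in L^2(P_X)$ satisfies $E(Y-m_P(X)\mid W)=0$, and $\sigma_P^2=E(Y-m_P(X))^2>0$. An estimator $\hat m=(\hat m_n)$ is a sequence of Borel functions of $x$ and the sample.

**Definition 2.1** The *asymptotic error* of $\hat m$ at $P$ is

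$$\operatorname{err}(\hat m,P)=\inf\{c\ge0:\ P^n(\|\hat m_n-m_P\|>c)\to0\},$$

with $\inf\emptyset=\infty$. A function $r:(0,\infty)\to[0,\infty]$ is *attainable* on $\mathcal Q\subset\mathcal P$ if some estimator satisfies $\operatorname{err}(\hat m,P)\le r(\sigma_P^2)$ for every $P\in\mathcal Q$.

Consistency at $P$ means that the asymptotic error is zero. No uniformity in $P$ is required. A lower bound on the asymptotic error asserts failure along a subsequence of sample sizes, under one fixed law.

We consider two subclasses of $\mathcal P$. In both, $X$ and $W$ are scalar and each is uniform on $[0,1]$; any further coordinates are set to zero. Then $T$ is the integral operator whose kernel is the density $f$ of $(X,W)$, as in Kim (2004). Fix a continuous function $\varphi$ on $[0,1]$ that is positive on $(0,1]$.

**C.2.1** (the class $\mathcal P_\varphi$) The functions $f$ and $m$ are continuous, $\frac12\le f\le\frac32$, and $m\in\mathcal R(\varphi(T^*T))$. The reduced-form error $Y-h(W)$ is normal and independent of $(X,W)$.

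**C.2.2** (the class $\mathcal P_N$) The vector $(Y,X,W)$ has a Lebesgue density. The structural error $\varepsilon$ is normal and independent of $W$.

With $\varphi(\lambda)=e^{-1/\lambda}$, C.2.1 implies Kim's source condition for every $\mu>0$.

**Theorem 2.1** For any $r:(0,\infty)\to[0,\infty]$, the following are equivalent.

(i) $r$ is attainable on $\mathcal P$.

(ii) $r$ is attainable on $\mathcal P_\varphi$.

(iii) $r$ is attainable on $\mathcal P_N$.

(iv) For all $k$, all $t_1,\dots,t_k>0$ and all positive weights $\pi_i$ summing to one,

$$\sum_i\pi_i\,r(t_i)^2\ \ge\ \frac12\sum_{i,l}\pi_i\pi_l\,|t_i-t_l|. \tag{2}$$

(v) There is $\psi\in L^2(0,\infty)$ with $r(t)\ge\|\psi-\gamma_t\|$ for all $t>0$.

**Corollary 2.2** Let $\mathcal Q$ be $\mathcal P$, $\mathcal P_\varphi$ or $\mathcal P_N$, and put $r_{\hat m}(t)=\sup\{\operatorname{err}(\hat m,P):P\in\mathcal Q,\ \sigma_P^2=t\}$.

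(i) For every nonempty $\Sigma\subset(0,\infty)$,

$$\min_{\hat m}\ \sup_{t\in\Sigma}r_{\hat m}(t)=\tfrac12\sqrt{\sup\Sigma-\inf\Sigma}.$$

In particular, consistency on $\{P\in\mathcal Q:\sigma_P^2\in\Sigma\}$ is possible if and only if $\Sigma$ is a single point.

(ii) If $r_{\hat m}(t_0)=0$, then $r_{\hat m}(t)\ge|t-t_0|^{1/2}$ for all $t$. Some estimator has equality for all $t$.

(iii) Every estimator has $\liminf_{t\to\infty}(r_{\hat m}(t)-\sqrt t)\ge0$. If $\liminf_{t\to0}r_{\hat m}(t)=0$, then $r_{\hat m}(t)\ge\sqrt t$ for all $t$.

**Remark 2.1** (i) A universally consistent regression of $Y$ on $X$ has asymptotic error $\|E(\varepsilon\mid X)\|\le\sigma$. By Corollary 2.2(iii), no use of the instrument can improve this guarantee at one variance without losing it at another.

(ii) The pairwise constraints $r(s)+r(t)\ge|t-s|^{1/2}$ are not sufficient. At $t=1,2,3$, the values $2^{-1/2},\ 1-2^{-1/2},\ 2^{-1/2}$ satisfy them. Their mean square is below $0.37$, whereas (2) with equal weights requires $4/9$. ■

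## 3 Estimation from a Regularization Path

Let $B_1,B_2,\dots$ list the half-open boxes with rational corners in $\mathbb R^{d_2}$. Let $b_1,b_2,\dots$ list the rational linear combinations of indicators of such boxes in $\mathbb R^{d_1}$, repeating the zero function as needed so that $|b_i|\le i$. These functions are dense in $L^2(P_X)$ for every $P$. Let $\mathcal C_n$ be the convex hull of $b_1,\dots,b_{k_n}$, where $k_n=\lceil\log(n+1)\rceil$. Define

$$\hat Q(g)=\sum_{l\ge1}2^{-l}\big[E_n(Y-g(X))1_{B_l}(W)\big]^2,\qquad \hat R(g)=E_n(Y-g(X))^2.$$

For $j=1,\dots,n$, let

$$\hat g_j\in\arg\min_{g\in\mathcal C_n}\{\hat Q(g)+j^{-1}\hat R(g)\},\qquad \hat t_j=\hat R(\hat g_j). \tag{3}$$

This is Tikhonov regularization with the mean squared residual as the penalty. It is a nonparametric analogue of the $k$-class path from least squares to IV; see Jakobsen and Peters (2022).

We use the whole path. Given $\hat\psi_n\in L^2(0,\infty)$, which may depend measurably on the data, define

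$$\hat m_n\in\arg\min_{g\in\mathcal C_n}\ \max_{j\le n}\big\{\|g-\hat g_j\|_n^2-\|\hat\psi_n-\gamma_{\hat t_j}\|^2\big\}. \tag{4}$$

Both (3) and (4) are convex programs in the weights on $b_1,\dots,b_{k_n}$. We take the minimizing weight vector of least Euclidean norm, which is unique and measurable.

**Theorem 3.1** For every $P\in\mathcal P$, the estimator (4) satisfies

$$\|\hat m_n-m_P\|\le\|\hat\psi_n-\gamma_{\sigma_P^2}\|+o_p(1).$$

The reason is geometric. The path passes near $m$ at a point where $\hat t_j$ is near $\sigma^2$, and convexity makes the map $\gamma_{\hat t_j}\mapsto\hat g_j$ nonexpansive. The estimator is the value at $\hat\psi_n$ of a nonexpansive extension of this map.

**Corollary 3.2** On any $\mathcal Q\subset\mathcal P$, a consistent estimator of $m_P$ exists if and only if a consistent estimator of $\sigma_P^2$ exists.

**Remark 3.1** No rate is claimed for the $o_p(1)$ term, and the dictionary is chosen for ease of proof. The step from weak convergence and a norm bound to strong convergence is the usual one for Tikhonov's method; see Engl, Hanke and Neubauer (1996). ■

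## 4 Optimality of the Bounds

### 4.1 A General Lower Bound

Write $\|P-P'\|_*=\int(1+y^2)\,d|P-P'|$. Write $P_j\leadsto P$ if $P_j^n(A)\to P^n(A)$ for every fixed $n$ and every Borel set $A$. The relevance of this convergence to the existence of consistent estimators goes back to Le Cam and Schwartz (1960).

For each $t>0$, let $\Theta_t$ be a nonempty open subset of a complete metric space. Each $\theta\in\Theta_t$ specifies a function $m_\theta\in L^2[0,1]$ and a law $P_\theta$ with a density on $\mathbb R\times[0,1]^2$. Under $P_\theta$, both $X$ and $W$ are uniform, their joint density is $f_\theta$, and (1) holds with $m=m_\theta$ and $\sigma^2=t$. Call $\theta$ *identified* if its operator $T_\theta$ is injective.

**C.4.1** The maps $\theta\mapsto P_\theta$ and $\theta\mapsto m_\theta$ are continuous in $\|\cdot\|_*$ and $\|\cdot\|$, respectively.

**C.4.2** For each $\theta\in\Theta_t$ and each neighborhood $\mathcal U$ of $\theta$, there is $s\in(0,1)$ such that, for all $k,N\ge1$, some parameter in $\mathcal U$ has design density

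$$(1-s)f_\theta(x,w)+s\big[1+\tfrac12e_k(x)e_N(w)\big].$$

**C.4.3** If $t<t'$ and $\mathcal U\subset\Theta_t$ is nonempty and open, there is a nonempty open $\mathcal V\subset\Theta_{t'}$ such that each $\theta'\in\mathcal V$ admits a sequence $\theta_j\in\mathcal U$ with $P_{\theta_j}\leadsto P_{\theta'}$.

C.4.2 makes identification generic, in the spirit of Andrews (2017). C.4.3 says that any open set of models can imitate an open set of models with a larger error variance.

**Theorem 4.1** Assume C.4.1 through C.4.3. If an estimator satisfies $\operatorname{err}(\hat m,P_\theta)\le r(t)$ for all $t>0$ and all identified $\theta\in\Theta_t$, then $r$ satisfies (2).

The proof applies Baire's theorem once for each variance $t_i$. It produces one law under which the estimator must meet its guarantees for $k$ different structural functions simultaneously. These functions form a nearly isometric copy of $\gamma_{t_1},\dots,\gamma_{t_k}$.

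### 4.2 Source Conditions

Let $H$ be the mean-zero subspace of $L^2[0,1]$. Let $G$ be the space of continuous functions on $[0,1]^2$ that integrate to zero in each variable, with the supremum norm. For $(g,z)\in G\times H$ with $\|g\|_\infty<\frac12$, let $T$ have kernel $f=1+g$, and put

$$m=T^*\varphi(TT^*)z,\qquad h=Tm,\qquad \tau^2=t-\|m\|^2+\|h\|^2. \tag{5}$$

Let $\Theta_t$ consist of those pairs for which $\tau^2>0$. Under $P_\theta$, the pair $(X,W)$ has density $f$, and $Y$ given $(X,W)$ is $N(h(W),\tau^2)$. This way of generating $Y$ follows Chen and Reiss (2011).

**Proposition 4.2** This family satisfies C.4.1 through C.4.3, and its identified members belong to $\mathcal P_\varphi$.

**Remark 4.1** The proof perturbs $T$ by operators $a\langle e_j,\cdot\rangle u$. These tend to zero pointwise, but their adjoints do not. Such perturbations also show that pointwise convergence of $\hat T_n$ is not enough in Theorem 3.2 of Kim (2004).

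On $H$, take $Te_k=2^{-k}e_k$, $m=e_1$ and $\hat h=Te_1$. Let $\hat T_n=T\Pi_{n-1}+\langle e_n,\cdot\rangle Te_1$, where $\Pi_{n-1}$ projects onto $e_1,\dots,e_{n-1}$. The composite error is zero and $\hat T_n\to T$ pointwise. Yet every spectral estimate $U_\alpha(\hat T_n^*\hat T_n)\hat T_n^*\hat h$ is a multiple of $e_1+e_n$, so its error is at least $2^{-1/2}$. The example does not affect estimates of $T$ that converge in operator norm. ■

**Remark 4.2** It is essential that the source radius is unknown. Suppose in C.2.1 that $\varphi(0)=0$ and $m=\varphi(T^*T)v$ with $\|v\|\le\rho$, where $\rho$ is known. Histograms estimate $T$ and $h$ consistently in norm. Minimize $\|\hat Tg-\hat h\|$ over the functions $g=\varphi(\hat T^*\hat T)v$ with $\|v\|\le\rho$. The minimizer satisfies $Tg\to h$ in probability, and lies within $o_p(1)$ of the compact set $\{\varphi(T^*T)v:\|v\|\le\rho\}$. Since $T$ is injective, it is consistent. ■

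### 4.3 Independent Normal Errors

Now let $\Theta_t$ consist of all pairs $(p,m)$ with the following properties: $p$ is a density on $\mathbb R\times[0,1]^2$, $m\in L^2[0,1]$, $X$ is uniform under $p$, and $(Y-m(X),W)$ has law $N(0,t)\otimes\mathrm{Unif}[0,1]$. The metric is $\|p-p'\|_1+\|m-m'\|$.

**Proposition 4.3** This family satisfies C.4.1 through C.4.3, and its identified members belong to $\mathcal P_N$.

The proof restores normality and independence by means of a latent variable, which it then stores in the remote binary digits of $X$. Shah and Peters (2020) hide a variable in digits to study conditional independence tests. Ritov and Bickel (1990) and Robins and Ritov (1997) use undetectable fine-scale perturbations in semiparametric problems.

**Remark 4.3** The two strengthenings are treated separately. We make no claim for a model that imposes independence of $\varepsilon$ and $W$ together with a source condition. The densities in $\mathcal P_N$ need not be bounded or square-integrable. ■

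## A Appendices

### A.1 Section 2

**Proof of Theorem 2.1** Theorem 3.1 with $\hat\psi_n=\psi$ shows that (v) implies (i). Clearly (i) implies (ii) and (iii). Each of these implies (iv), by Theorem 4.1 and Propositions 4.2 and 4.3.

Assume (iv). For points $v,v_1,\dots,v_k$ of a Hilbert space and a probability vector $\pi$,

$$\sum_i\pi_i\|v-v_i\|^2=\Big\|v-\sum_i\pi_iv_i\Big\|^2+\frac12\sum_{i,l}\pi_i\pi_l\|v_i-v_l\|^2. \tag{6}$$

Take $t_1,\dots,t_k$ at which $r$ is finite, and let $\psi$ range over the convex hull of the $\gamma_{t_i}$. The convex-concave minimax theorem and (6) give

$$\min_\psi\max_\pi\sum_i\pi_i\big(\|\psi-\gamma_{t_i}\|^2-r(t_i)^2\big)=\max_\pi\Big\{\frac12\sum_{i,l}\pi_i\pi_l|t_i-t_l|-\sum_i\pi_ir(t_i)^2\Big\}\le0.$$

So any finitely many of the closed balls with center $\gamma_t$ and finite radius $r(t)$ intersect. They are weakly compact, so all of them have a common point. This is (v). ■

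**Proof of Corollary 2.2** The function $r_{\hat m}$ is attainable, so $r_{\hat m}(t)\ge\|\psi-\gamma_t\|$ for some $\psi$ and all $t$.

(i) The triangle inequality gives $r_{\hat m}(s)+r_{\hat m}(t)\ge|t-s|^{1/2}$, and hence the lower bound. If $a=\inf\Sigma$ and $b=\sup\Sigma<\infty$, then $(\gamma_a+\gamma_b)/2$ is at distance $\frac12\sqrt{b-a}$ from $\gamma_t$ for every $t\in[a,b]$. Use this point in Theorem 3.1.

(ii) The hypothesis forces $\psi=\gamma_{t_0}$, and this choice in Theorem 3.1 gives equality.

(iii) We have $\|\psi-\gamma_t\|\ge\sqrt t-\langle\psi,\gamma_t/\sqrt t\rangle$, and $\gamma_t/\sqrt t\rightharpoonup0$ as $t\to\infty$. If $\liminf_{t\to0}r_{\hat m}(t)=0$, then $\psi=0$. ■

### A.2 Section 3

We use the theorem of Kirszbraun (1934): a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space.

**Proof of Theorem 3.1** Fix $P$ and omit it from the notation. Let $Q$ and $R$ be the population versions of $\hat Q$ and $\hat R$. By identification, $Q(g)=0$ if and only if $g=m$.

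*Step I (the path).* Take $j,l$ with $\hat Q(\hat g_l)\le\hat Q(\hat g_j)$. By (3), $\hat g_j$ minimizes $\hat R$ on the convex set $\{g\in\mathcal C_n:\hat Q(g)\le\hat Q(\hat g_j)\}$, which contains $\hat g_l$. Hence $E_n(Y-\hat g_j)(\hat g_l-\hat g_j)\le0$. Expanding $\hat R(\hat g_l)$ gives

$$\|\hat g_l-\hat g_j\|_n^2\le\hat t_l-\hat t_j=\|\gamma_{\hat t_l}-\gamma_{\hat t_j}\|^2.$$

Thus $\gamma_{\hat t_j}\mapsto(\hat g_j(X_i))_{i\le n}$ is a well-defined 1-Lipschitz map into $(\mathbb R^n,\|\cdot\|_n)$. Extend it to $\hat\psi_n$, and project the resulting vector onto the image of $\mathcal C_n$ in $\mathbb R^n$. That image is compact and convex, so projection does not increase the distance to any $\hat g_j$. The minimum in (4) is therefore nonpositive:

$$\|\hat m_n-\hat g_j\|_n\le\|\hat\psi_n-\gamma_{\hat t_j}\|\qquad(j\le n). \tag{7}$$

*Step II (uniform convergence).* We have $E_nY^2\to EY^2$ in probability. Each of the $O(k_n^2)$ averages $E_nYb_i$ and $E_nb_ib_l$ has standard deviation $O(k_n^2/\sqrt n)$. For $i\le k_n$, the $\ell^2$-valued average $(2^{-l/2}E_n(Y-b_i)1_{B_l})_l$ has root mean squared error $O(k_n/\sqrt n)$. The sum of all these errors is $O_p(k_n^4/\sqrt n)$. Convex combinations do not enlarge them, and $Q^{1/2}\le E|Y|+k_n$ on $\mathcal C_n$. Hence, uniformly in $g,g'\in\mathcal C_n$,

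$$|\hat Q(g)-Q(g)|+|\hat R(g)-R(g)|+\big|\|g-g'\|_n^2-\|g-g'\|^2\big|=o_p(1). \tag{8}$$

*Step III (the path approaches $m$).* Fix $j$. By (8) and density of the $b_i$,

$$Q(\hat g_j)+j^{-1}R(\hat g_j)\le j^{-1}\sigma^2+o_p(1).$$

With probability tending to one, $\hat g_j$ therefore lies in

$$K_j=\{g\in L^2(P_X):\ Q(g)\le(\sigma^2+1)/j,\ \ R(g)\le\sigma^2+1/j\}.$$

We claim that $\omega_j=\sup_{g\in K_j}\|g-m\|$ tends to zero. Any sequence $g_j\in K_j$ is bounded, and its weak limit points satisfy $Q=0$. So $g_j\rightharpoonup m$, and

$$\|g_j-m\|^2=R(g_j)-\sigma^2+2E[\varepsilon\,(g_j-m)(X)]\le1/j+o(1).$$

This proves the claim. Also $|R(g)-\sigma^2|\le\omega_j(2\sigma+\omega_j)$ on $K_j$.

*Step IV (conclusion).* For each fixed $j$, (7), (8) and Step III give

$$\|\hat m_n-m\|\le\|\hat\psi_n-\gamma_{\sigma^2}\|+[\omega_j(2\sigma+\omega_j)]^{1/2}+\omega_j+o_p(1).$$

Since $j$ is arbitrary, the theorem follows. ■

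**Proof of Corollary 3.2** Given a consistent $\hat\sigma^2$, replace it by its positive part and take $\hat\psi_n=\gamma_{\hat\sigma^2}$.

Conversely, fit a consistent $\hat m$ on half of the sample, and let $\hat\sigma$ be its root mean squared residual on the other half. By the conditional Markov inequality, the empirical norm of $\hat m-m$ on that half is $o_p(1)$. The triangle inequality and the law of large numbers give $\hat\sigma\to\sigma$ in probability. ■

### A.3 Section 4

Let $P$ and $P'$ have densities $p$ and $p'$ under which $X$ is uniform, and suppose that $F(y,w)^2\le1+y^2$. For almost every $x$, $\int|p-p'|\,dy\,dw\le2$. The Cauchy-Schwarz inequality then gives

$$\|E_P(F\mid X)-E_{P'}(F\mid X)\|^2\le2\int F^2|p-p'|\le2\|P-P'\|_*. \tag{9}$$

**Lemma 4.1** Under C.4.1 and C.4.2, the unidentified parameters in $\Theta_t$ form a countable union of closed nowhere dense sets.

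**Proof** If $T_\theta g=0$, then $\int g=0$. So the unidentified set is the union, over $k,L\ge1$, of

$$\mathcal N_{k,L}=\{\theta:\ T_\theta g=0\text{ for some }g\text{ with }\|g\|\le L,\ \langle g,e_k\rangle=1\}.$$

Suppose that $\theta_q\in\mathcal N_{k,L}$ converges to $\theta$, with corresponding functions $g_q$. Along a subsequence, $g_q\rightharpoonup g$. For bounded $F(w)$, (9) gives $0=\langle g_q,T_{\theta_q}^*F\rangle\to\langle g,T_\theta^*F\rangle$. Hence $\mathcal N_{k,L}$ is closed.

Now take any $\theta$, any neighborhood of it, and $s$ from C.4.2. The perturbed operator $T_N$ satisfies

$$T_N^*e_N=(1-s)T_\theta^*e_N+\tfrac s2e_k.$$

The functions $T_\theta^*e_N$ are bounded by $\sqrt2$, and tend to zero almost everywhere by the Riemann-Lebesgue lemma. Thus $\|e_k-\frac2sT_N^*e_N\|<1/L$ for large $N$. For such $N$, the conditions $T_Ng=0$ and $\|g\|\le L$ imply $|\langle g,e_k\rangle|<1$. So $\mathcal N_{k,L}$ has empty interior. ■

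**Lemma 4.2** Let $\theta\in\Theta_t$ be identified, and let $\theta_q\in\Theta_{t'}$ satisfy $\|P_{\theta_q}-P_\theta\|_*\to0$. Then, for every $g\in L^2[0,1]$,

$$\|m_{\theta_q}-g\|^2\to\|m_\theta-g\|^2+t'-t. \tag{10}$$

**Proof** Write $m_q=m_{\theta_q}$ and $m=m_\theta$. Let $\mu_q$ and $\mu$ be the corresponding regressions of $Y$ on $X$. By (9), $\mu_q\to\mu$ in $L^2$. Also $E_qY^2\to EY^2$. The identity

$$t'=E_qY^2-\|\mu_q\|^2+\|m_q-\mu_q\|^2$$

and its analogue at $\theta$ show that $(m_q)$ is bounded and that (10) holds for $g=\mu$.

For bounded $F(w)$ we have $E_q[YF(W)]=\langle m_q,T_{\theta_q}^*F\rangle$. By (9), every weak limit point of $(m_q)$ satisfies the conditional moment restriction under $P_\theta$. Identification gives $m_q\rightharpoonup m$. Replacing $\mu$ by $g$ changes $\|m_q-\mu\|^2-\|m-\mu\|^2$ by $2\langle m_q-m,\mu-g\rangle$, which tends to zero. ■

**Proof of Theorem 4.1** We may assume that $t_1<\dots<t_k$ and that each $r_i=r(t_i)$ is finite. Fix $\eta\in(0,1/k)$. We construct functions $m_i$, integers $N_i$ and nonempty open sets $\mathcal V_i\subset\Theta_{t_i}$ such that, for all $\theta\in\mathcal V_i$ and $l<i$,

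$$P_\theta^n(\|\hat m_n-m_l\|\le r_l+2\eta)\ge1-\eta\quad\text{for all }n\ge N_l, \tag{11}$$

$$\big|\,\|m_\theta-m_l\|^2-(t_i-t_l)\big|<\eta. \tag{12}$$

Start with $\mathcal V_1=\Theta_{t_1}$, and suppose that $\mathcal V_i$ has been constructed.

*Step I (choice of $m_i$ and $N_i$).* Let $\mathcal A_N$ be the set of $\theta\in\mathcal V_i$ such that

$$P_\theta^n(\|\hat m_n-m_\theta\|\le r_i+\eta)\ge1-\eta\quad\text{for all }n\ge N.$$

This set is closed in $\mathcal V_i$. Indeed, by C.4.1 a limit point satisfies each inequality with any larger radius, and we may let the radius decrease to $r_i+\eta$.

The sets $\mathcal A_N$ cover the identified parameters in $\mathcal V_i$. By Lemma 4.1 and Baire's theorem, some $\mathcal A_{N_i}$ has an identified interior point $\theta_i$. Put $m_i=m_{\theta_i}$. On every sufficiently small ball $\mathcal U$ around $\theta_i$, (11) then holds for all $l\le i$.

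*Step II (choice of $\mathcal V_{i+1}$, if $i<k$).* For large $q$, apply C.4.3 to the ball $\mathcal U_q$ of radius $1/q$ around $\theta_i$. This gives an open set $\mathcal V^{(q)}\subset\Theta_{t_{i+1}}$. The events in (11) do not depend on $\theta$, so (11) holds on $\mathcal V^{(q)}$ for all $l\le i$.

The norm $\|P-P'\|_*$ is the supremum of $|\int F\,d(P-P')|$ over bounded Borel $F$ with $|F|\le1+y^2$. It is therefore lower semicontinuous under $\leadsto$, and

$$\sup_{\theta'\in\mathcal V^{(q)}}\|P_{\theta'}-P_{\theta_i}\|_*\le\sup_{\theta\in\mathcal U_q}\|P_\theta-P_{\theta_i}\|_*\to0.$$

Apply Lemma 4.2 to arbitrary sequences $\theta'_q\in\mathcal V^{(q)}$. It shows that, uniformly over $\theta'\in\mathcal V^{(q)}$,

$$\|m_{\theta'}-m_l\|^2\to\|m_i-m_l\|^2+t_{i+1}-t_i\qquad(l\le i).$$

By (12) at $\theta_i$, each limit differs from $t_{i+1}-t_l$ by less than $\eta$. Take $\mathcal V_{i+1}=\mathcal V^{(q)}$ with $q$ large.

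*Step III (conclusion).* Take $n\ge\max_lN_l$. Under $P_{\theta_k}^n$, all $k$ events in (11) occur together with probability at least $1-k\eta>0$. Hence some $g\in L^2[0,1]$ satisfies $\|g-m_l\|\le r_l+2\eta$ for every $l$. By (6) and (12),

$$\sum_l\pi_l(r_l+2\eta)^2\ge\frac12\sum_{i,l}\pi_i\pi_l\|m_i-m_l\|^2\ge\frac12\sum_{i,l}\pi_i\pi_l|t_i-t_l|-\eta.$$

Let $\eta\to0$. ■

**Proof of Proposition 4.2**

*Step I (the family).* Both $T$ and $T^*$ preserve $H$. By construction, $E(Y-m(X)\mid W)=0$ and

$$E(Y-m(X))^2=\tau^2+\|m\|^2-\|h\|^2=t.$$

The function $m$ equals $\varphi(T^*T)T^*z$, and it is continuous because it lies in the range of $T^*$. So the identified members belong to $\mathcal P_\varphi$.

Polynomial approximation shows that $\varphi(TT^*)$ is norm continuous in $g$. Thus $m$, $h$ and $\tau^2$ depend continuously on $(g,z)$, the first two in supremum norm. It follows that $\Theta_t$ is open in $G\times H$ and that C.4.1 holds. The set $\Theta_t$ contains $(0,0)$. The perturbation in C.4.2 moves $g$ within $G$ by at most $2s$, so C.4.2 holds as well.

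*Step II (a parameter at variance $t'$).* Let $\mathcal U\subset\Theta_t$ be nonempty and open, and put $d=t'-t$. The products $e_i(x)e_l(w)$ span a dense subspace of $G$, by the Stone-Weierstrass theorem followed by centering in each variable. So we can choose $(g^0,z^0)\in\mathcal U$ involving only $e_1,\dots,e_{k-1}$, for some $k$. Choose $a_0\in(0,\frac12)$ such that $\mathcal U$ contains every $(g,z)$ with

$$\|g-g^0\|_\infty<4a_0,\qquad\|z-z^0\|<a_0. \tag{13}$$

Let $\lambda\in(0,a_0)$ be smaller than every nonzero singular value of the kernel $g^0$. Set

$$c_0=\sqrt{d(1+\lambda^2/a_0^2)},\qquad g^1=g^0+\lambda e_k(x)e_k(w),\qquad z^1=z^0+\frac{c_0}{\lambda\varphi(\lambda^2)}e_k.$$

Then (5) gives $m^1=m^0+c_0e_k$ and $h^1=h^0+\lambda c_0e_k$. As $\lambda\to0$ we have $c_0^2\to d$, so $(g^1,z^1)\in\Theta_{t'}$ for small $\lambda$. Fix such a $\lambda$, small enough also that

$$\frac{c_0\lambda}{(\lambda^2+a_0^2)\,\varphi(\lambda^2+a_0^2)}<a_0. \tag{14}$$

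*Step III (the imitating parameters).* Let $\theta'=(g,z)$ be near $(g^1,z^1)$. On $H$, its operator $TT^*$ has a simple eigenvalue $s^2$ near $\lambda^2$, with a unit eigenfunction $u$ near $e_k$. Both depend continuously on $g$, since $\lambda^2$ is a simple isolated eigenvalue at $g^1$. From $u=s^{-2}TT^*u$, the function $u$ is continuous and depends continuously on $g$ in supremum norm. Taking $s>0$, define

$$c=s\varphi(s^2)\langle z,u\rangle,\qquad a=s\sqrt{\frac d{c^2-d}},\qquad b^2=s^2+a^2,$$

$$\tilde z=z-\langle z,u\rangle u+\frac{cs}{b^2\varphi(b^2)}u,\qquad g_j=g+a\,e_j(x)u(w).$$

At $(g^1,z^1)$ we have $c=c_0>\sqrt d$ and $a=a_0$. At that point, (14) gives $\|\tilde z-z^0\|<a_0$, and

$$\|g-g^0\|_\infty+\sqrt2\,a\|u\|_\infty=2\lambda+2a_0<4a_0.$$

These strict inequalities persist on an open neighborhood $\mathcal V\subset\Theta_{t'}$ of $(g^1,z^1)$. By (13), $\theta_j=(g_j,\tilde z)$ lies in $\mathcal U$ for every $\theta'\in\mathcal V$ and every $j$.

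*Step IV (convergence).* Fix $\theta'\in\mathcal V$, with associated $f,T,m,h,\tau$. The operator of $\theta_j$ is $T_j=T+a\langle e_j,\cdot\rangle u$. Since $Te_j\to0$,

$$T_jT_j^*\to A=TT^*+a^2\langle u,\cdot\rangle u$$

in operator norm. The operator $A$ agrees with $TT^*$ on $u^\perp$, and $Au=b^2u$. Using $\langle h,u\rangle=cs$ and $c^2a^2/b^2=d$, we obtain

$$h_j\to A\varphi(A)\tilde z=h,$$

$$\|m_j\|^2\to\langle A\varphi(A)^2\tilde z,\tilde z\rangle=\|m\|^2-c^2+\frac{c^2s^2}{b^2}=\|m\|^2-d.$$

Consequently $\tau_j^2\to t+d-\|m\|^2+\|h\|^2=\tau^2>0$.

The density of $P_{\theta_j}$ thus differs by $o(1)$ in $L^1$ from $f_j(x,w)\nu_{\tau^2}(y-h(w))$, where $f_j=1+g_j$. The $f_j$ are uniformly bounded and converge weakly to $f$. Testing against product functions shows that $f_j^{\otimes n}\rightharpoonup f^{\otimes n}$ for each fixed $n$. Integrating the indicator of any event over the $y$ coordinates first now gives $P_{\theta_j}\leadsto P_{\theta'}$. This proves C.4.3. ■

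For the last proof, an *extended model of variance $t$* is a density $\bar p(y,x,\xi,w)$ together with a function $\bar m\in L^2([0,1]^2)$. We require that $(X,\xi)$ is uniform on $[0,1]^2$ and that $(Y-\bar m(X,\xi),W)$ has law $N(0,t)\otimes\mathrm{Unif}[0,1]$. A function without the argument $\xi$ is regarded as constant in $\xi$.

**Lemma 4.3** Let $(\bar p,\bar m)$ be an extended model of variance $t$, and let $P'$ be its law of $(Y,X,W)$. There are parameters $\theta_j=(p_j,m_j)$ in the space $\Theta_t$ of Section 4.3 with $P_{\theta_j}\leadsto P'$. Moreover, for every $m\in L^2[0,1]$ and every density $p(y,x,w)$ with $\int y^2p<\infty$,

$$\|m_j-m\|\to\|\bar m-m\|,\qquad\|p_j-p\|_1\to\|\bar p-p\|_1,\qquad\|p_j-p\|_*\to\|\bar p-p\|_*.$$

**Proof** Let $\Psi_j(x,\xi)$ have the first $j$ binary digits of $x$, followed by the remaining digits of $x$ interleaved with those of $\xi$. The map $\Psi_j:[0,1]^2\to[0,1]$ preserves Lebesgue measure, is invertible outside null sets, and satisfies $|\Psi_j(x,\xi)-x|\le2^{-j}$.

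Put $p_j=\bar p\circ\Psi_j^{-1}$ and $m_j=\bar m\circ\Psi_j^{-1}$, leaving $y$ and $w$ unchanged. Then $p_j$ is the density of $(Y,\Psi_j(X,\xi),W)$, and $\theta_j\in\Theta_t$.

Composition with $\Psi_j$ is an isometry in each of the three norms. For continuous $F$ of compact support, $F\circ\Psi_j\to F$ in norm. By density, this holds for every $F$ of finite norm. The three limits follow; for example, $\|m_j-m\|=\|\bar m-m\circ\Psi_j\|$.

Let $F$ be a bounded Borel function of $n$ observations, and apply $\Psi_j$ to each observation. The same argument shows that $F\circ\Psi_j\to F$ locally in measure. By dominated convergence,

$$\int F\,p_j^{\otimes n}=\int(F\circ\Psi_j)\,\bar p^{\otimes n}\to\int F\,\bar p^{\otimes n}=\int F\,d(P')^n.\qquad■$$

**Proof of Proposition 4.3**

*Step I (the family).* The set $\Theta_t$ contains $(\nu_t,0)$. It is closed in $L^1\times L^2$, as one sees by testing its defining constraints against bounded Lipschitz functions. Its identified members belong to $\mathcal P_N$.

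If $(p_q,m_q)\to(p,m)$, the bound $Y^2\le2m_q(X)^2+2(Y-m_q(X))^2$ makes $Y^2$ uniformly integrable under the $p_q$. Hence $\|p_q-p\|_*\to0$, which gives C.4.1. For C.4.2, keep $m$ and replace $p$ by

$$(1-s)p+s\,\nu_t(y-m(x))\big[1+\tfrac12e_k(x)e_N(w)\big].$$

The new pair lies in $\Theta_t$, at distance at most $2s$.

*Step II (the set $\mathcal V$).* Fix $(p,m)$ in an open set $\mathcal U\subset\Theta_t$. For $\delta>0$, let

$$\mathcal V=\{(p',m')\in\Theta_{t'}:\ \|p'-p\|_*<\delta\}.$$

This set is open by C.4.1. To see that it is nonempty, take $\bar p=p$ and $\bar m(x,\xi)=m(x)+\sqrt{t'-t}\,\Phi^{-1}(\xi)$, where $\Phi$ is the standard normal distribution function. This is an extended model of variance $t'$, so Lemma 4.3 supplies members of $\mathcal V$.

*Step III (correcting the residual).* Take $(p',m')\in\mathcal V$. Draw $(Y,X,W)$ from $p'$, and put $Z=Y-m(X)$. The density $a(z,w)$ of $(Z,W)$ satisfies $\int a(z,w)\,dz=1$ and $\|a-\nu_t\|_1<\delta$.

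With probability $\min\{1,\nu_t(Z)/a(Z,W)\}$, set $\varepsilon=Z$. Otherwise draw $\varepsilon$ from the density proportional to $(\nu_t-a(\cdot,W))_+$. Given $W$, the density of $\varepsilon$ is $\min(a,\nu_t)+(\nu_t-a)_+=\nu_t$. So $\varepsilon$ is $N(0,t)$ and independent of $W$. The correction $D=Z-\varepsilon$ satisfies

$$Y=m(X)+D+\varepsilon,\qquad\Pr(D\ne0)\le\delta/2.$$

Moreover, $ED^2\to0$ as $\delta\to0$, uniformly over $\mathcal V$. To see this, note that $D^2\le3(Y^2+m(X)^2+\varepsilon^2)1_{\{D\ne0\}}$. The laws of $m(X)$ and $\varepsilon$ do not depend on $p'$, and for every $K$,

$$E\,Y^21_{\{D\ne0\}}\le K^2\delta+\delta+\int_{|y|>K}y^2p.$$

*Step IV (hiding the correction).* Conditionally on $(Y,X,W)$, the law of $D$ is dominated by the sum of Lebesgue measure and a point mass at zero. Hence $(Y,W)$ has a conditional Lebesgue density $q(y,w\mid X,D)$. Let $\Delta(x,\cdot)$ be the conditional quantile function of $D$ given $X=x$, and define

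$$\bar p(y,x,\xi,w)=q(y,w\mid x,\Delta(x,\xi)),\qquad\bar m(x,\xi)=m(x)+\Delta(x,\xi).$$

Under $\bar p$, the pair $(X,\xi)$ is uniform, and $(Y,X,W,\Delta(X,\xi))$ has the law of $(Y,X,W,D)$. So this is an extended model of variance $t$. Its density of $(Y,X,W)$ is $p'$, and $\|\bar m-m\|^2=ED^2$.

Draw $D'$ from the conditional law of $D$ given $X$, independently of $(Y,W,D)$ given $X$. The quantity

$$\|\bar p-p'\|_1=E\int|q(y,w\mid X,D)-p'(y,X,w)|\,dy\,dw$$

is the $L^1$ distance between the laws of $(Y,X,W,D)$ and $(Y,X,W,D')$. It is at most $2\Pr(D\ne D')\le2\delta$. Therefore $\|\bar p-p\|_1\le3\delta$.

Choose $\delta$ so that $3\delta+\sup_{\mathcal V}(ED^2)^{1/2}$ is smaller than the radius of a ball around $(p,m)$ contained in $\mathcal U$. The parameters $\theta_j$ from Lemma 4.3 then lie in $\mathcal U$ for all large $j$, and $P_{\theta_j}\leadsto P_{(p',m')}$. This proves C.4.3. ■
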